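# Optimal Classification with Gaussians and Convex Loss under Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies binary classification by Tikhonov regularization with Gaussian kernels under the hypotheses of Xiang and Zhou (2009): a bounded regression function in $H^s(\mathbb R^n)$, a square integrable marginal density, and a Tsybakov noise exponent $q$. We prove that the minimax power index for the excess misclassification error is $(q+1)s/\{(q+2)s+n+q(n-2s)_+\}$. A localized Gaussian regularization scheme attains it up to a logarithmic factor, in polynomial time and without knowledge of $s$ or $q$. The scheme splits the sample in each dyadic cube into subsets of bounded leverage. Its analysis extends to smooth convex losses, Besov smoothness and densities in $L^p$. For the classical least-square scheme with a single variance we also improve the rate, find the exact power index in a range of parameters, and show that the minimax index is out of its reach when $0<q<\infty$.

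**Keywords:** binary classification, varying Gaussian kernels, convex loss, Sobolev smoothness, leverage, minimax rate

## 1. Introduction

We determine how fast classifiers built from Gaussian kernels and a convex loss can learn when the regression function has only Sobolev smoothness and the marginal density may be unbounded.

Let $X=[0,1]^n$ and $Y=\{1,-1\}$. Any compact input set can be placed in $X$ by rescaling. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, is drawn independently from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. The regression function is $f_\rho(x)=\mathbf E(y|x)$ and the Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$. With $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\ne y\}$, the *excess misclassification error* of a classifier $\mathcal C$ is

$$\mathcal E(\mathcal C):=\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X. \tag{1}$$

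Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space on $\mathbb R^n$ of $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$. For a convex loss $\phi:\mathbb R\to\mathbb R_+$, the classical scheme outputs the sign of

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}. \tag{2}$$

The Sobolev semi-norm is given by $|f|_{H^s}^2=(2\pi)^{-n}\int|\xi|^{2s}|\hat f(\xi)|^2d\xi$. Norms $\|\cdot\|_p$ refer to Lebesgue measure.

**Definition 1** *Let $s>0$, $0\le q\le\infty$ and $M\ge1$. The class $\mathcal P=\mathcal P(s,q,M)$ consists of all $\rho$ with the following properties. The noise condition of Tsybakov (2004) holds:*

$$\rho_X\{x:|f_\rho(x)|\le v/M\}\le v^q\qquad\forall v>0. \tag{3}$$

*The marginal has a density $g$ with $\|g\|_2\le M$. The function $f_\rho$ agrees $\rho_X$-almost everywhere with some $\tilde f$ on $\mathbb R^n$ such that $\|\tilde f\|_\infty+\|\tilde f\|_2+|\tilde f|_{H^s}\le M$.*

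These are the hypotheses of Theorem 1 of Xiang and Zhou (2009). For the least-square loss $\phi_{ls}(v)=(1-v)^2$, that theorem gives scheme (2) the rate $m^{-\theta_{ls}}$ with

$$\theta_{ls}=\frac{(q+1)s}{(q+2)(s+2n+2)}.$$

Our main result replaces $\theta_{ls}$ by the best possible index. It concerns a classifier $\mathcal C_{\mathbf z}$, defined in Section 2.3, which solves (2) on subsets of the sample and chooses the variance separately at each point. Its only inputs are the sample, the loss and the confidence level $\delta$. Formulas with $q=\infty$ are read as limits.

**Theorem 1** *Let $\phi=\phi_{ls}$, $\kappa=2n+9+n(n+4)/s$ and*

$$\theta^*=\frac{(q+1)s}{(q+2)s+n+q(n-2s)_+}.$$

*(a) For every $\rho\in\mathcal P$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal E(\mathcal C_{\mathbf z})\le C\,m^{-\theta^*}(\log m)^{\kappa}\log\frac2\delta,$$

*where $C$ depends only on $n,s,q,M$.*

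*(b) If $M$ is large enough, there is $c>0$ such that every learning algorithm $\mathbf z\mapsto\widehat{\mathcal C}$ satisfies $\sup_{\rho\in\mathcal P}\mathbf E\,\mathcal E(\widehat{\mathcal C})\ge c\,m^{-\theta^*}$ for all $m$.*

The next theorem improves the rate of scheme (2) itself. It also shows why the scheme has to be modified to reach $\theta^*$.

**Theorem 2** *Let $\phi=\phi_{ls}$ and $q<\infty$. With $1/0=\infty$, put*

$$\theta_1=\frac{(q+1)s}{(q+2)s+(q+1)n+(n-4s)_+},\qquad \theta_2=\frac{q+1}{q+2+n\min\big\{\frac{q+1}s,\frac1{(s-n/2)_+}\big\}}.$$

*(a) Take $\lambda=m^{-2}$ and $\sigma^{-n}=m^{1-\theta_1(q+2)/(q+1)}$. For every $\rho\in\mathcal P$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal E(\operatorname{sgn}f_{\mathbf z})\le C\,m^{-\theta_1}(\log m)^{n+1}\log\frac2\delta .$$

*(b) Let $M$ be large enough, $\gamma>0$ and $\theta>\theta_2$. There is $c>0$ such that for all large $m$,*

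$$\inf_{\sigma>0,\ \lambda\ge m^{-\gamma}}\ \sup_{\rho\in\mathcal P}\mathbf E\,\mathcal E(\operatorname{sgn}f_{\mathbf z})\ge c\,m^{-\theta}.$$

One always has $\theta_1>\theta_{ls}$. If $s\ge n/4$ and $2qs\le(q+1)n$, then $\theta_1=\theta_2$, so this is the exact index of scheme (2). Moreover $\theta_2<\theta^*$ whenever $0<q<\infty$.

**Remark 1** The best earlier rate on $\mathcal P$ that we know for Gaussian kernels follows from the regression bounds of Eberts and Steinwart (2013) and Hamm and Steinwart (2021), together with Proposition 3 of Xiang and Zhou (2009). Its index is

$$\theta_0=\frac{q+1}{q+2}\cdot\frac{\bar s}{\bar s+n},\qquad \bar s=\max\{s,\,2s-n/2\}.$$

Lin et al. (2017) also pass through a comparison inequality, under Hölder smoothness. So do Lei et al. (2026), for the logistic loss and $L^p$ densities on manifolds.

We have $\theta^*>\theta_0$ for all $n,s,q$, and $\theta_1>\theta_0$ when $q<\infty$ and $2qs<(q+1)n$. For example, $n=4$ and $s=q=2$ give

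$$\theta_{ls}=\tfrac18,\qquad\theta_0=\tfrac14,\qquad\theta_1=\theta_2=\tfrac3{10},\qquad\theta^*=\tfrac12 .$$

**Remark 2** For $s\ge n/2$, $\theta^*$ equals the index found by Audibert and Tsybakov (2007) for Hölder classes, and Theorem 1(b) is then essentially their Theorem 4.1. Their Theorem 4.2 can be combined with the entropy estimates of Birman and Solomyak (1967) to give the index $\theta^*$ for $s>n/2$, and any smaller index for $s\le n/2$. That classifier minimizes the 0–1 loss over a net of exponential size which depends on $s$ and $q$. The adaptive tree classifiers of Binev et al. (2014) also use the 0–1 loss. They reach $\theta^*$ for $n/2<s\le2$, which requires $n\le3$.

To our knowledge, the lower bound for $s<n/2$ and $q>0$ is new. So is the attainment of $\theta^*$ for all $n,s,q$ by an adaptive polynomial-time method, or by a convex loss.

Theorem 4 in Section 4 treats other losses, Besov smoothness and $L^p$ densities.

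Throughout, $L=\log m$ and $\alpha=1/(q+1)$. The letters $C,c$ denote positive constants independent of $m$, $\delta$ and the particular $\rho$ in the class considered. Since $\mathcal E\le1$, learning rates need only be proved for large $m$.

## 2. Two Properties of Gaussians and the Key Bound

On a cube of side $\sigma$, the space $\mathcal H_\sigma$ nearly contains the polynomials of any fixed degree, yet it behaves like a space of polylogarithmic dimension. The algorithm and its analysis rest on these two facts.

### 2.1 Approximation by Gaussians and Piecewise Polynomials

The following two statements are proved in Appendix A.

**Lemma 1** *Let $k\in\mathbb N$ and $B\ge1$, and let $m\ge m_0(n,k,B)$. Suppose a polynomial $P$ of degree at most $k$ satisfies $|P|\le B$ on a cube $Q$ of side $\sigma$. Then there is $F\in\mathcal H_\sigma$ with $\|F\|_\sigma\le\sqrt m$ and $|F-P|\le1/m$ on $Q$.*

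Let $\Delta_v^k$ be the $k$-th difference with step $v$. For $1\le r<\infty$ and $k=\lfloor s\rfloor+1$ we use the Besov condition

$$\|f\|_\infty\le M,\qquad\|\Delta_v^kf\|_r\le M|v|^s\quad\forall v\in\mathbb R^n. \tag{4}$$

Since $|e^{iv\cdot\xi}-1|^k\le2^k(|v||\xi|)^s$, the function $\tilde f$ in Definition 1 satisfies (4) with $r=2$ and constant $2^kM$. The next result is a variant, at the critical exponent, of the adaptive approximation of Birman and Solomyak (1967).

**Proposition 1** *Let $f$ satisfy (4), let $1/r^*=(1/r-s/n)_+$, and let $N,J\in\mathbb N$. There are a partition $\mathcal T$ of $X$ into at most $1+2^nJ^2N$ dyadic cubes of side at least $2^{-J}$, and a function $P$ which is a polynomial of degree at most $nk$ on each cube, such that on $X$ we have $|P|\le C$ and $f-P=e_1+e_2$ with*

$$\|e_1\|_{r^*}\le CJN^{-s/n},\qquad\|e_2\|_r\le C2^{-Js},\qquad\|e_2\|_\infty\le C.$$

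*Here $C$ depends only on $n,s,r,M$.*

### 2.2 Low Capacity and Cores of Bounded Leverage

Put $D=\lceil n+2L\rceil^n\log(1+m^2)+1$, so that $D\asymp L^{n+1}$. Estimates of the following kind are known (Zhou, 2002; Kühn, 2011). Appendix B proves the form we need.

**Proposition 2** *Let $\Omega\subset\mathbb R^n$ be covered by $N$ cubes of side at most $\sigma$.*

*(a) The kernel matrix $\mathbf K$ of at most $m$ points of $\Omega$ satisfies $\log\det(I+m\mathbf K)\le ND$.*

*(b) For $0<\eta\le1$, the unit ball of $\mathcal H_\sigma$ has an $\eta$-net in the supremum norm on $\Omega$ with at most $\exp\{C_nN(\log\frac2\eta)^{n+1}\}$ elements.*

Fix a cube $Q$ of side $\sigma$ and write $K_x=K^\sigma(x,\cdot)$. For a set $S$ of indices with $x_i\in Q$, define an operator on $\mathcal H_\sigma$ and its *leverage function* by

$$A_S=\frac1mI+\sum_{i\in S}K_{x_i}\otimes K_{x_i},\qquad\ell_S(x)=\langle K_x,A_S^{-1}K_x\rangle .$$

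In terms of the kernel matrix $\mathbf K_S$ and the vector $\mathbf k=(K^\sigma(x,x_i))_{i\in S}$, we have $\ell_S(x)=m\{1-\mathbf k^\top(\mathbf K_S+I/m)^{-1}\mathbf k\}$.

**Definition 2** *Let $T$ be a nonempty set of indices with $x_i\in Q$. Start from $S=T$. As long as some $i\in S$ has $\ell_S(x_i)>2D/|T|$, delete the smallest such index from $S$. The final set $S$ is the core of $T$.*

**Lemma 2** *The core of $T$ has more than $|T|/2$ elements.*

### 2.3 The Localized Scheme

Set

$$J=\lceil L^2\rceil,\qquad u=\log\frac{3m(J+1)}\delta,\qquad\Gamma=LD^2u .$$

Let $\mathcal D$ be the family of dyadic subcubes of $X$ of side $2^{-j}$, $0\le j\le J$. Boundary faces are assigned so that the levels form nested partitions.

For $Q\in\mathcal D$, let $\sigma$ be its side and $T_1=\{i:x_i\in Q\}$. For $j=1,2,\dots$, as long as $|T_j|\ge\Gamma$, let $S_j$ be the core of $T_j$, put $T_{j+1}=T_j\setminus S_j$, and define

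$$f_{S_j}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i\in S_j}\phi(y_if(x_i))+m^{-2}\|f\|_\sigma^2\Big\},\qquad\tau_j=\sqrt{\Gamma/|T_j|}\le1, \tag{5}$$

$$G_j=\{x\in Q:\ell_{S_j}(x)\le4D/|T_j|\}\setminus(G_1\cup\dots\cup G_{j-1}).$$

We call the sets $G_j$ the *layers* of $Q$, and the rest of $Q$ its *remainder*. By Lemma 2 there are at most $1+\log_2m$ layers.

**Definition 3** *The cube $Q$ is decisive at $x$ if $x$ lies in a layer $G_j$ of $Q$ and $|f_{S_j}(x)|>\tau_j$. In that case $Q$ predicts $\operatorname{sgn}f_{S_j}(x)$. We let $\mathcal C_{\mathbf z}(x)$ be the prediction of the smallest decisive cube, and $\mathcal C_{\mathbf z}(x)=1$ if there is none.*

Only cubes containing sample points are processed. The cores of one level are disjoint, so there are at most $m(J+1)$ cores in all, and they do not depend on the labels. Computing them takes $O(m^4J)$ arithmetic operations. For $\phi_{ls}$, each problem (5) is a linear system.

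**Remark 3** Several ingredients are borrowed. Repeated removal of high-leverage points, controlled by a volume argument, comes from Blum et al. (1998) and Dunagan and Vempala (2004). The former also treat the removed points recursively. Predicting at the smallest scale with a significant sign is the rule of Balsubramani et al. (2019) and Cai and Wei (2021) for nearest neighbors, in the spirit of Lepski et al. (1997). Gaussian schemes on the cells of a partition are studied by Meister and Steinwart (2016) and Blaschzyk and Steinwart (2022).

### 2.4 Key Bound

Let $f^*(x)=f_\rho^\phi(x)$ minimize $v\mapsto\mathbf E[\phi(yv)|x]$.

**Definition 4** *The pair $(\phi,\rho)$ is regular at level $b>0$ if $|f^*|\le b$, the loss $\phi$ is $C^2$ with $\phi''>0$ on a neighborhood of $[-b,b]$, and $\phi'(0)<0$.*

For $\phi_{ls}$ we have $f^*=f_\rho$, and every pair is regular at level 1. For the logistic and exponential losses, regularity means that $f^*$ is bounded. For the losses $(1-v)_+^a$ with $a>1$ and $(e^{1-v}-1)_+$, it holds when $\sup|f^*|<1$.

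For a regular pair, the derivative of $\mathbf E[\phi(yv)|x]$ vanishes at $v=f^*(x)$ and equals $\phi'(0)f_\rho(x)$ at $v=0$. With the mean value theorem this gives

$$\mathbf E[y\phi'(yf^*(x))|x]=0,\qquad\operatorname{sgn}f^*=f_c,\qquad|f_\rho|\le C_\phi|f^*| \tag{6}$$

for some $C_\phi\ge1$ depending on $\phi$ and $b$.

The key bound needs no assumption on $\rho_X$.

**Theorem 3** *Let $(\phi,\rho)$ be regular at level $b$. Let $\mathcal T\subset\mathcal D$ be a partition of $X$, and let $P$ be a polynomial of degree at most $k$ on each cube of $\mathcal T$, with $|P|\le B$. If $m\ge m_0$ and $DL/m\le t\le1$, then with confidence $1-\delta$,*

$$\mathcal E(\mathcal C_{\mathbf z})\le C\Big\{t\,\rho_X\{|f^*|\le t\}+DL^2\int_X\Big(|f^*-P|-\frac t{DL}\Big)_+d\rho_X+\frac{L\Gamma|\mathcal T|}{mt}\Big\}. \tag{7}$$

*Here $C$ and $m_0$ depend only on $\phi,b,n,k,B$.*

A comparison inequality would charge $t^{-1}\int|f^*-P|^2d\rho_X$ for approximation. In (7), up to logarithms, errors below $t$ cost nothing and larger errors enter linearly. This difference produces the better rate.

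## 3. Error Analysis

We use two standard inequalities. If $0\le\xi\le B$, then by the Chernoff bounds each of

$$\frac1m\sum_{i=1}^m\xi(x_i)\le2\int\xi\,d\rho_X+\frac{8Bv}m,\qquad\int\xi\,d\rho_X\le\frac2m\sum_{i=1}^m\xi(x_i)+\frac{8Bv}m \tag{8}$$

holds with probability at least $1-e^{-v}$.

Next, let $Z_i$ be independent and centered with $|Z_i|\le B$, and let $w_i$ be fixed vectors in a Hilbert space. By the bounded differences inequality, with probability at least $1-e^{-v}$,

$$\Big\|\sum_iZ_iw_i\Big\|\le B(1+\sqrt{2v})\Big(\sum_i\|w_i\|^2\Big)^{1/2}. \tag{9}$$

### 3.1 Proof of Lemma 2

We have $\det(I+m\mathbf K_S)=\det(mA_S)$. By the formula for a rank one update, deleting $i$ from $S$ multiplies this determinant by $1-\ell_S(x_i)$. Each deletion in Definition 2 therefore lowers its logarithm by more than $2D/|T|$. The logarithm starts at no more than $D$, by Proposition 2(a), and is never negative. Hence there are fewer than $|T|/2$ deletions. ∎

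### 3.2 Estimates on a Layer

On a layer, the pointwise error is controlled by the average absolute approximation error over the core. Put

$$W_S=\Big\|A_S^{-1/2}\sum_{i\in S}y_i\phi'(y_if^*(x_i))K_{x_i}\Big\|_\sigma .$$

**Lemma 3** *There are $C_1,d>0$, depending only on $\phi,b,B$, with the following property. Let $S$ be the core of $T$ in $Q$, and let $F\in\mathcal H_\sigma$ satisfy $\|F\|_\sigma\le\sqrt m$ and $|F|\le B+1$ on $Q$. If*

$$\Lambda:=C_1\Big\{\sqrt{\frac D{|T|}}\,(W_S+1)+\frac D{|T|}\sum_{i\in S}|f^*(x_i)-F(x_i)|\Big\}\le d,$$

*then $|f_S(x)-F(x)|\le\Lambda$ whenever $\ell_S(x)\le4D/|T|$.*

**Proof** Choose $d>0$ and $0<c\le1$ such that $\phi$ is $C^2$ with $\phi''\ge2c$ on $[-b-2d,b+2d]$. For $|a|\le b$, $|a'|\le B+1$ and $|v|\le d$ we have

$$\phi(a'+v)-\phi(a')\ge\phi'(a)v+cv^2-C|a-a'||v|. \tag{10}$$

If $|a-a'|\le d$, this follows from Taylor's formula at $a'$. Otherwise the left side and the first two terms on the right are $O(|v|)$, because $\phi$ is locally Lipschitz, and $|v|\le|a-a'||v|/d$.

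Write $\|w\|_A^2=\langle w,A_Sw\rangle=\sum_{i\in S}w(x_i)^2+\|w\|_\sigma^2/m$. The Schwarz inequality gives

$$|w(x)|\le\sqrt{\ell_S(x)}\,\|w\|_A. \tag{11}$$

The function $f_S$ minimizes $\Phi(f)=\sum_{i\in S}\phi(y_if(x_i))+\|f\|_\sigma^2/m$. Put $\varrho=\Lambda\sqrt{|T|/(4D)}$ and let $\|w\|_A=\varrho$. By (11), $|w(x_i)|\le\varrho\sqrt{2D/|T|}\le d$ for $i\in S$.

Apply (10) with $a=y_if^*(x_i)$, $a'=y_iF(x_i)$ and $v=y_iw(x_i)$, and note that $|\langle F,w\rangle|/m\le\varrho$. We obtain

$$\Phi(F+w)-\Phi(F)\ge c\varrho^2-\varrho\Big\{W_S+2+C\sqrt{\frac{2D}{|T|}}\sum_{i\in S}|f^*(x_i)-F(x_i)|\Big\}.$$

The right side is positive if $C_1$ is large enough. Convexity of $\Phi$ then forces $\|f_S-F\|_A\le\varrho$, and (11) gives the conclusion. ∎

We next bound the noise and the measure of the layers.

**Lemma 4** *For large $m$, with confidence $1-2\delta/3$, the following hold for all $Q\in\mathcal D$ and all layers $G_j$ of $Q$:*

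$$W_{S_j}\le C\sqrt{Du},\qquad\rho_X(G_j)\le\frac{3|T_j|}m,\qquad\rho_X(\text{remainder of }Q)\le\frac{3\Gamma}m .$$

**Proof** Condition on the inputs. By (6), the variables $y_i\phi'(y_if^*(x_i))$ are independent, centered and bounded. For a core $S$ we have $\sum_{i\in S}\|A_S^{-1/2}K_{x_i}\|_\sigma^2=\sum_{i\in S}\ell_S(x_i)\le2D$. So (9) with $v=u$, and a union bound over at most $m(J+1)$ cores, prove the first assertion with confidence $1-\delta/3$.

For the other assertions, write

$$\ell_S(x)=m\big\{1-\langle I-A_S^{-1}/m,\ K_x\otimes K_x\rangle_{HS}\big\}.$$

The operator $I-A_S^{-1}/m$ has rank at most $m$ and norm at most 1. Its Hilbert–Schmidt norm is therefore at most $\sqrt m$. The map $x\mapsto K_x\otimes K_x$ is a feature map of $(K^\sigma)^2=K^{\sigma/\sqrt2}$. Hence the inner product above, as a function of $x$, has norm at most $\sqrt m$ in $\mathcal H_{\sigma/\sqrt2}$.

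By Proposition 2(b) with $N=2^n$ and $\eta=m^{-5/2}$, there is a family $\mathcal F_Q$, independent of the sample and with $\log|\mathcal F_Q|\le CL^{n+1}$, which approximates every possible $\ell_S$ within $1/m$ on $Q$.

Let $\mathcal U$ consist of all sets

$$\{x\in Q:\tilde\ell_l(x)>3D/N_l\ \text{ for all }l<j\},$$

where $Q\in\mathcal D$, $j\le2+\log_2m$, $\tilde\ell_l\in\mathcal F_Q$ and $N_l\in\{1,\dots,m\}$. Then $\log|\mathcal U|\le CL^{n+2}$. Apply (8) with $v=u+\log|\mathcal U|$, and note that $8v\le\Gamma$ for large $m$. With confidence $1-\delta/3$,

$$m\rho_X(U)\le2\,\#\{i:x_i\in U\}+\Gamma\qquad\forall U\in\mathcal U .$$

Given $Q$ and $j$, take $N_l=|T_l|$ and choose $\tilde\ell_l$ within $1/m$ of $\ell_{S_l}$. Since $1/m\le D/|T_l|$, the resulting set $U$ contains $Q\setminus(G_1\cup\dots\cup G_{j-1})$, and it contains no $x_i$ with $i\in S_1\cup\dots\cup S_{j-1}$. Thus

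$$m\rho_X\big(Q\setminus(G_1\cup\dots\cup G_{j-1})\big)\le2|T_j|+\Gamma .$$

For a layer we have $|T_j|\ge\Gamma$, and at the step where the construction stops we have $|T_j|<\Gamma$. Both assertions follow. ∎

### 3.3 Proof of Theorem 3

Put $\eta=t/(DL)\ge1/m$ and $\xi=(|f^*-P|-\eta)_+$. We work on the event where Lemma 4 holds and the first inequality of (8) holds for $\xi$ with $v=u$. It has probability at least $1-\delta$.

Let $\mathcal D'$ be the set of cubes of $\mathcal D$ contained in a cube of $\mathcal T$. For a layer $G_j$ of $Q\in\mathcal D'$ define

$$\Xi_{Q,j}=\frac{C_1D}{|T_j|}\sum_{i\in S_j}\xi(x_i),\qquad\text{and let}\quad\Xi=\xi+\sum_{Q\in\mathcal D'}\sum_j\Xi_{Q,j}\mathbf 1_{G_j}.$$

Each index belongs to at most one core per level. So Lemma 4 and (8) give

$$\int\Xi\,d\rho_X\le\int\xi\,d\rho_X+\frac{3C_1D(J+1)}m\sum_{i=1}^m\xi(x_i)\le CDL^2\Big(\int\xi\,d\rho_X+\frac um\Big). \tag{12}$$

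Let $c_1=\min\{1/4,d/(2b)\}$. Call $x$ *good* if $|f^*(x)|>t$ and $\Xi(x)\le c_1|f^*(x)|$. The integral of $|f^*|$ over all other points is at most

$$t\rho_X\{|f^*|\le t\}+c_1^{-1}\int\Xi\,d\rho_X. \tag{13}$$

Let $x$ be a good point in a layer $G_j$ of some $Q\in\mathcal D'$. Take $F$ from Lemma 1 for $P|_Q$. Then $|f^*-F|\le\xi+2\eta$ on $Q$, and the quantity in Lemma 3 satisfies

$$\Lambda\le C\tau_j/\sqrt L+2C_1t/L+\Xi_{Q,j}.$$

We have $\tau_j\le1$, $t\le1$ and $\Xi_{Q,j}\le\Xi(x)\le d/2$. Hence $\Lambda\le d$ for large $m$. Lemma 3 now yields, for large $m$,

$$|f_{S_j}(x)-f^*(x)|\le\Lambda+\xi(x)+2\eta\le\tau_j+\frac t4+\Xi(x)<\tau_j+\frac{|f^*(x)|}2 .$$

Consequently

$$f_c(x)f_{S_j}(x)>\tfrac12|f^*(x)|-\tau_j. \tag{14}$$

The right side of (14) exceeds $-\tau_j$. So every cube of $\mathcal D'$ that is decisive at a good point predicts correctly there.

Now let $Q\in\mathcal T$ be the cube containing the good point $x$. If $x\in G_j$ and $|f^*(x)|\ge4\tau_j$, then $Q$ is decisive at $x$ by (14). The smallest decisive cube then belongs to $\mathcal D'$, and $\mathcal C_{\mathbf z}(x)=f_c(x)$.

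A misclassified good point of $Q$ therefore lies either in the remainder, or in a layer $G_j$ with $t<|f^*(x)|<4\tau_j$. In the second case $|f^*(x)|\le16\tau_j^2/t=16\Gamma/(|T_j|t)$. By Lemma 4, the integral of $|f^*|$ over the misclassified good points of $Q$ is at most

$$\frac{3b\Gamma}m+(1+\log_2m)\frac{48\Gamma}{mt}.$$

Sum over $Q\in\mathcal T$ and add (13). Using (12), the inequality $DL^2u\le L\Gamma$, and then (1) and (6), we obtain (7). ∎

## 4. Deriving Learning Rates

We prove Theorem 1 in a more general form. Let $1\le r<\infty$, $1<p\le\infty$ and $1/p+1/p'=1$. Put

$$\nu=p'\Big(\frac1r-\frac sn\Big)_+,\qquad\theta=\frac{(q+1)s}{(q+2)s+n(1+q\nu)}.$$

With $\varepsilon=m^{-\theta}$, the definition of $\theta$ is equivalent to

$$m\varepsilon^{1+\alpha}=\varepsilon^{-(\alpha+(1-\alpha)\nu)n/s}. \tag{15}$$

**Theorem 4** *Assume $\nu\le1$. Consider the distributions $\rho$ such that $(\phi,\rho)$ is regular at level $b$, (3) holds, $\|g\|_p\le M$, and $f^*$ agrees $\rho_X$-almost everywhere with a function satisfying (4).*

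*(a) For each of them, with confidence $1-\delta$, we have $\mathcal E(\mathcal C_{\mathbf z})\le Cm^{-\theta}L^\kappa\log\frac2\delta$, where $\kappa$ is as in Theorem 1.*

*(b) For $\phi=\phi_{ls}$, $b=1$ and $M$ large enough, every algorithm has expected excess error at least $cm^{-\theta}$ for one of them.*

**Proof of (a)** Take $t=\varepsilon^\alpha/(2MC_\phi)$ and $\eta=t/(DL)$. Since $\alpha\theta\le1/2$, we have $t\ge DL/m$ for large $m$. By (3) and (6), the first term in (7) is at most $\varepsilon$.

Apply Proposition 1 with $J=\lceil L^2\rceil$ and the least $N$ for which its bound on $\|e_1\|_{r^*}$ is at most $\eta\varepsilon^{(1-\alpha)\nu}$. By (15),

$$N\le C(DL^3)^{n/s}\,m\varepsilon^{1+\alpha}.$$

As $|\mathcal T|\le CL^4N$ and $u\le CL\log\frac2\delta$, the third term in (7) is at most $C\varepsilon L^\kappa\log\frac2\delta$.

For the second term, Hölder's inequality gives

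$$\int(|f^*-P|-\eta)_+d\rho_X\le M\|(|e_1|-\eta)_+\|_{p'}+M\|e_2\|_{p'} .$$

Here $\|e_2\|_{p'}\le C2^{-Js\min\{1,r/p'\}}$, which decays faster than any power of $m$. If $\nu=0$, then $r^*=\infty$ and the first norm vanishes. If $0<\nu\le1$, then $r^*=p'/\nu$ and $(|e_1|-\eta)_+\le\eta(|e_1|/\eta)^{1/\nu}$. The first norm is then at most

$$\eta\big(\|e_1\|_{r^*}/\eta\big)^{1/\nu}\le\eta\varepsilon^{1-\alpha}.$$

So the second term in (7) is at most $CL\varepsilon$. ∎

### 4.1 Proof of Theorem 4(b) and Theorem 1

We use a hypercube of distributions, as in Audibert and Tsybakov (2007), but allow it to be concentrated on a set of small volume. Fix a smooth even function $0\le\chi\le1$, supported in $(-\frac12,\frac12)^n$ and equal to 1 on $[-\frac14,\frac14]^n$. For $A\ge1$ write $\langle A\rangle=\lceil A^{1/n}\rceil^n$, so that $A\le\langle A\rangle\le2^nA$.

Given $0<\varepsilon\le1$, put $t=\varepsilon^\alpha/2$ and $\mu=\varepsilon^{1-\alpha}/2$. Let $\varepsilon^{(1-\alpha)p'}\le V\le1$, and let $N$ be the $n$-th power of an integer. Divide $[0,V^{1/n}/4]^n$ into $N$ cubes of side $h=(V/N)^{1/n}/4$, with centers $c_1,\dots,c_N$.

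Let $O_l$ be the ball of radius $h/8$ about $c_l$, and let $O_0$ be the ball of radius $1/32$ about $c_0=(\frac78,\dots,\frac78)$. The marginal $\rho_X$ spreads mass $\mu/N$ uniformly on each $O_l$, $l\ge1$, and mass $1-\mu$ uniformly on $O_0$. For $\omega\in\{\pm1\}^N$, the regression functions we use are

$$f_\omega(x)=t\sum_{l=1}^N\omega_l\,\chi\Big(\frac{x-c_l}h\Big)+\tfrac12\chi(4(x-c_0)),\qquad f_+(x)=t\chi(x)+\tfrac12\chi(4(x-c_0)).$$

**Lemma 5** *These distributions satisfy (3) for $M\ge2$, and $\|g\|_p\le C$. Condition (4) holds for $f_+$ with a constant $C$, and for $f_\omega$ with the constant*

$$C\big(1+\varepsilon^\alpha V^{1/r-s/n}N^{s/n}\big). \tag{16}$$

*For $r=2$, the same bounds hold for the norm in Definition 1.*

**Proof** The set in (3) is null for $v<\varepsilon^\alpha$. For $\varepsilon^\alpha\le v<1$ its measure is at most $\mu\le v^q$. Also $\|g\|_p\le C(1+\mu V^{-1/p'})\le C$. The claim for $f_+$ is clear.

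The sum over $l$ in $f_\omega$ has $L^r$ norm at most $tV^{1/r}$, and its derivatives of order $k$ have $L^r$ norm at most $CtV^{1/r}h^{-k}$. So its $k$-th difference has norm at most

$$CtV^{1/r}\min\{1,|v|/h\}^k\le CtV^{1/r}h^{-s}|v|^s,$$

which gives (16). For the Sobolev semi-norm use $|f|_{H^s}\le\|f\|_2^{1-s/k}|f|_{H^k}^{s/k}$. ∎

To prove Theorem 4(b), take $\varepsilon=m^{-\theta}$ and $N=\langle m\varepsilon^{1+\alpha}\rangle$. Let $V=1$ if $\nu=0$, and $V=\varepsilon^{(1-\alpha)p'}$ otherwise. Then $V^{1/r-s/n}=\varepsilon^{(1-\alpha)\nu}$, so (16) is bounded because of (15).

If $\omega$ and $\omega'$ differ only at $l$, the Kullback–Leibler divergence between the two laws of $\mathbf z$ is

$$\frac{m\mu}N\,t\log\frac{1+t}{1-t}\le\frac{4m\mu t^2}N\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For each $x\in O_l$, the two probabilities that an algorithm disagrees with the Bayes rule at $x$ therefore sum to at least $1/2$. Averaging (1) over $\omega$ gives an expected excess error of at least $t\mu/4=\varepsilon/16$. This proves Theorem 4(b).

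For $p=r=2$ we have $\nu=(1-2s/n)_+<1$ and $\theta=\theta^*$. Hence Theorem 4(a) gives Theorem 1(a). By Lemma 5 the distributions just used lie in $\mathcal P$ for large $M$, which gives Theorem 1(b). ∎

### 4.2 Proof of Theorem 2(a)

Let $\mathbf K$ be the kernel matrix of the whole sample. Put

$$\mathbf H=\mathbf K(\mathbf K+I/m)^{-1},\qquad\mathbf G=I-\mathbf H=m^{-1}(\mathbf K+I/m)^{-1}.$$

Both matrices have norm at most 1. Since $\lambda=m^{-2}$, the values of $f_{\mathbf z}$ at the inputs form the vector $\mathbf H\mathbf y$. We need an auxiliary estimate, obtained by the conjugation argument of Combes and Thomas (1973).

**Lemma 6** *If $|x_i-x_l|\ge R:=6\sigma L^{3/2}$, then $|\mathbf G_{il}|\le2m^{-2}$.*

**Proof** Rescale so that $\sigma=1$. Let $a\in\mathbb R^n$ with $|a|^2=1/(8L)$, and let $E=\operatorname{diag}(e^{a\cdot x_j})$. The entries of $E\mathbf KE^{-1}$ are $e^{|a|^2/2}e^{-|x_j-x_{j'}-a|^2/2}$. With $Z$ a standard normal vector and $w\in\mathbb R^m$,

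$$w^\top E\mathbf KE^{-1}w=e^{|a|^2/2}\,\mathbf E\Big[\cos(Z\cdot a)\Big|\sum_jw_je^{\mathrm iZ\cdot x_j}\Big|^2\Big]\ge-2m|w|^2\operatorname{Prob}\{|Z\cdot a|>1\}.$$

The probability is at most $2m^{-4}$. Hence $w^\top E(\mathbf K+I/m)E^{-1}w\ge|w|^2/(2m)$, and so $\|E\mathbf GE^{-1}\|\le2$. Taking $a$ in the direction of $x_i-x_l$ gives $|\mathbf G_{il}|\le2\exp\{-|x_i-x_l|/\sqrt{8L}\}\le2m^{-2}$. ∎

In the rest of this subsection $\varepsilon=m^{-\theta_1}$, $t=\varepsilon^\alpha/(2M)$ and $u=\log(4/\delta)$. Thus $\sigma^{-n}=m\varepsilon^{1+\alpha}$. We apply (8) or (9) four times, each with failure probability $e^{-u}$.

*Step 1: reduction to the sample.* Let $\psi(v)=\min\{1,|v|,v^2/t\}$. This function is 2-Lipschitz and satisfies $\psi(v+v')\le4\psi(v)+4\psi(v')$. At a misclassified point with $|f_\rho|>t$ we have $\psi(f_{\mathbf z}-f_\rho)\ge|f_\rho|$. By (1) and (3),

$$\mathcal E(\operatorname{sgn}f_{\mathbf z})\le\varepsilon+\int\psi(f_{\mathbf z}-f_\rho)\,d\rho_X.$$

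Comparison with $f=0$ in (2) shows that $\|f_{\mathbf z}\|_\sigma\le m$. Apply (8) on a $1/m$-net of this ball, given by Proposition 2(b). We get

$$\mathcal E(\operatorname{sgn}f_{\mathbf z})\le CDu\varepsilon+\frac2m\sum_{i=1}^m\psi\big(f_{\mathbf z}(x_i)-f_\rho(x_i)\big). \tag{17}$$

*Step 2: decomposition.* Let $f^{(v)}$ have Fourier transform $\chi(v\xi)\hat{\tilde f}(\xi)$. Then $\|f^{(v)}\|_\infty\le C$ and $\|\tilde f-f^{(v)}\|_2\le Cv^s$. The formula $\|f\|_\sigma^2=c_n\sigma^{-n}\int|\hat f|^2e^{\sigma^2|\xi|^2/2}d\xi$ gives $\|f^{(\sigma)}\|_\sigma^2\le C\sigma^{-n}$.

Write $\tilde f=f^{(\sigma)}+e_1+e_2$ as follows.

- If $s\ge n/4$, then $\sigma^s=\varepsilon$. Take $e_2=0$. Then $|e_1|_{H^{n/4}}\le C\sigma^{s-n/4}$.
- If $s<n/4$, put $v=\varepsilon^{(1+\alpha)/s}$, so that $\sigma=v\varepsilon^{-4\alpha/n}$ and $v^s\le\sigma^s\le\varepsilon$. Take $e_2=\tilde f-f^{(v)}$. Then $|e_1|_{H^{n/4}}\le Cv^{s-n/4}$.

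In both cases $e_1$ and $e_2$ are bounded by a constant, and

$$\|e_1\|_2+\sigma^{n/4}|e_1|_{H^{n/4}}\le C\varepsilon,\qquad\int e_2^2\,d\rho_X\le\|e_2\|_\infty\|e_2\|_2\|g\|_2\le C\varepsilon^{1+\alpha}. \tag{18}$$

With bold letters for values at the inputs,

$$\mathbf f_{\mathbf z}-\mathbf f_\rho=\mathbf H(\mathbf y-\mathbf f_\rho)-\mathbf G\mathbf f^{(\sigma)}-\mathbf G\mathbf e_2-\mathbf G\mathbf e_1 .$$

Each of the first three vectors has squared length at most $CDu\sigma^{-n}$. For the first, use (9) and $\operatorname{tr}\mathbf H^2\le\log\det(I+m\mathbf K)\le CD\sigma^{-n}$. The second is the residual of the regularized least-square fit to the data $\mathbf f^{(\sigma)}$, so its squared length is at most $\|f^{(\sigma)}\|_\sigma^2/m$. For the third, use (8) and (18). Since $\psi(v)\le v^2/t$, these three vectors contribute at most $CDu\varepsilon$ to (17).

*Step 3: the vector $\mathbf G\mathbf e_1$.* Tile $\mathbb R^n$ by cubes $Q$ of side $R$, and let $Q^*$ be the concentric cube of side $3R$. Put

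$$p_Q=\rho_X(Q^*),\qquad E_Q=\int_{Q^*}e_1^2\,d\rho_X,\qquad a_Q=\sqrt{E_Q/p_Q}\le C,$$

omitting cubes with $p_Q=0$. For $x_i\in Q$, Lemma 6 shows that deleting the entries of $\mathbf e_1$ outside $Q^*$ changes $(\mathbf G\mathbf e_1)_i$ by at most $C/m$. Moreover $\psi(v)\le a+v^2/\max\{a,t\}$ for every $a\ge0$. Using $\|\mathbf G\|\le1$ for each $Q$, we find

$$\frac1m\sum_i\psi\big((\mathbf G\mathbf e_1)_i\big)\le\frac Cm+\frac1m\sum_i\Psi(x_i),\qquad\Psi=\sum_Q\Big(a_Q\mathbf 1_Q+\frac{e_1^2\,\mathbf 1_{Q^*}}{\max\{a_Q,t\}}\Big).$$

Here $0\le\Psi\le C/t$ and $\int\Psi\,d\rho_X\le2\sum_Q\sqrt{p_QE_Q}$. The Schwarz inequality gives $p_Q\le CR^{n/2}\|g\|_{L^2(Q^*)}$ and $E_Q\le\|g\|_{L^2(Q^*)}\|e_1\|_{L^4(Q^*)}^2$. Therefore

$$\int\Psi\,d\rho_X\le CR^{n/4}\Big(\sum_Q\|e_1\|_{L^4(Q)}^2\Big)^{1/2}\le C\big(\|e_1\|_2+R^{n/4}|e_1|_{H^{n/4}}\big)\le CL^{3n/8}\varepsilon .$$

To justify the middle inequality, rescale to $R=1$. Apply the embedding $H^{n/4}\subset L^4$ to $\chi_Qe_1$, where the $\chi_Q$ are translates of a smooth cutoff and $\chi_Q=1$ on $Q$. Then use $\sum_Q\|\chi_Qe\|_{H^a}^2\le C\|e\|_{H^a}^2$, which holds for integer $a$ by the Leibniz rule and for all $a\ge0$ by interpolation.

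Finally, (8) and $1/(mt)\le C\varepsilon$ give $\frac1m\sum_i\Psi(x_i)\le CDu\varepsilon$. So (17) is at most $CDu\varepsilon$, as claimed. ∎

### 4.3 Proof of Theorem 2(b)

Put $\zeta=\min\{1/s,\alpha/(s-n/2)_+\}>0$, so that $1/\theta_2=1+\alpha+n\zeta$. It suffices to treat $\theta$ close to $\theta_2$. We may thus write $1/\theta=1+\alpha+n\zeta_0$ with $0<\zeta_0<\zeta$. Fix

$$\zeta_0<\zeta_1<\zeta_2<\zeta_3<\zeta\qquad\text{with}\quad n(\zeta_3-\zeta_0)<2\alpha .$$

We use the distributions of Section 4.1 with $\varepsilon=m^{-\theta}$ and $p=r=2$. Then $m\mu=\frac12\varepsilon^{-2\alpha-n\zeta_0}$. In both cases below $N\le C\varepsilon^{-n\zeta_3}$, so $m\mu/N\to\infty$. Any given ball $O_l$ therefore contains a sample point with probability tending to 1.

For a point $x$, let $\mathbf k=(K^\sigma(x,x_i))_{i=1}^m$. Then

$$f_{\mathbf z}(x)=\sum_iw_iy_i,\qquad w=(\mathbf K+m\lambda I)^{-1}\mathbf k,\qquad|\mathbf k|\le m(1+\lambda)|w|. \tag{19}$$

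All estimates below are uniform in $\lambda\ge m^{-\gamma}$ and in the indicated range of $\sigma$.

*Case 1: $\sigma\le\varepsilon^{\zeta_2}$.* Take $V=1$, $N=\langle\varepsilon^{-n\zeta_1}\rangle$ and $f_\rho=f_+$. Fix $x\in O_l$ with $l\ge1$. Let $S=\{i:x_i\in O_l\}$ and let $S'$ be its complement. Since $t^2\mathbf E|S|\le C\varepsilon^{n(\zeta_1-\zeta_0)}$, with probability tending to 1 we have $S\ne\emptyset$ and $t\sqrt{|S|}\le1/L$. Condition on such inputs.

The ball $O_l$ has diameter $h/4$ and lies at distance at least $3h/4$ from the other balls. Put $\beta=e^{-h^2/(4\sigma^2)}$. Because $h/\sigma\ge c\,\varepsilon^{\zeta_1-\zeta_2}$, this number decays faster than any power of $m$. The entries of $\mathbf K_{S'S}$ are at most $\beta$, and those of $\mathbf k_{S'}$ are at most $\beta|\mathbf k|$. From

$$(\mathbf K_{S'S'}+m\lambda I)w_{S'}=\mathbf k_{S'}-\mathbf K_{S'S}w_S$$

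and (19) we get $|w_{S'}|\le3\beta m^{\gamma+1/2}|w|$. So the conditional mean of $f_{\mathbf z}(x)$ is at most

$$t\sqrt{|S|}\,|w|+\sqrt m\,|w_{S'}|=o(1)|w|.$$

The centered part $Z=\sum_iw_i(y_i-f_\rho(x_i))$ satisfies $\frac34|w|^2\le\mathbf EZ^2\le|w|^2$ and $\mathbf EZ^4\le C|w|^4$. Hölder's inequality gives $\mathbf E(-Z)_+=\frac12\mathbf E|Z|\ge c|w|$. By the Paley–Zygmund inequality, $Z\le-c'|w|$ with probability at least $c'$, for an absolute $c'>0$.

Since $w\ne0$, it follows that $f_{\mathbf z}(x)<0$ with probability bounded below. Integrating over $x$ gives $\mathbf E\,\mathcal E(\operatorname{sgn}f_{\mathbf z})\ge ct\mu=c\varepsilon/4$.

*Case 2: $\sigma>\varepsilon^{\zeta_2}$.* Take $V=\min\{1,\varepsilon^{2s\zeta_3-2\alpha}\}$ and $N=\langle V\varepsilon^{-n\zeta_3}\rangle$. Since $s\zeta_3<1$, we have $V\ge\varepsilon^{2(1-\alpha)}$. Since $(s-n/2)\zeta_3<\alpha$, the number $N$ grows like a positive power of $m$. The constant (16) is bounded, so every $f_\omega$ gives a member of $\mathcal P$. Also $h\le\varepsilon^{\zeta_3}\le\sigma$.

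Let $O=\bigcup_{l\ge1}O_l$ and $a=m^{-\gamma-3/2}/4$. Let $\pi$ denote truncation to $[-1,1]$, and regard $\omega$ as the function equal to $\omega_l$ on $O_l$. We claim that for large $m$ some $\omega$ satisfies

$$\int_O\omega\,\pi(F/a)\,d\rho_X\le\frac\mu{10}\qquad\text{whenever }\|F\|_\sigma\le1. \tag{20}$$

The set $O$ is covered by $C(1+V\sigma^{-n})\le CNm^{-c}$ cubes of side $\sigma$. By Proposition 2(b), the unit ball has an $a/20$-net on $O$ with $e^{o(N)}$ elements. For one element and uniformly random $\omega$, Hoeffding's inequality shows that the integral exceeds $\mu/20$ with probability at most $e^{-N/800}$. A union bound proves (20). Fix such an $\omega$ and let $f_\rho=f_\omega$.

The coefficient vector $(\mathbf K+m\lambda I)^{-1}\mathbf y$ of $f_{\mathbf z}$ has $\ell^1$ norm at most $1/\lambda$. So $F=\lambda f_{\mathbf z}$ lies in the unit ball.

If $x\in O_l$ and $O_l$ contains a sample point, then $|\mathbf k|\ge1/2$, and (19) gives $\lambda\max_i|w_i|\ge a$. Given the inputs and all other labels, the label with the largest $|w_i|$ takes each sign with probability at least $1/4$. One of the two signs makes $|F(x)|\ge a$. Hence $\mathbf E|\pi(F(x)/a)|\ge1/5$ for large $m$. By (1) and (20),

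$$\mathbf E\,\mathcal E(\operatorname{sgn}f_{\mathbf z})\ge\frac t2\,\mathbf E\int_O\big\{|\pi(F/a)|-\omega\,\pi(F/a)\big\}d\rho_X\ge\frac t2\Big(\frac\mu5-\frac\mu{10}\Big)=\frac\varepsilon{80}.$$

The two cases prove Theorem 2(b). ∎

## 5. Further Discussion

Theorem 4 shows when the integrability of the density matters. If $sr\ge n$, the minimax index does not depend on $p$. If $sr<n$ and $q>0$, the marginal can concentrate where the regression function oscillates, and the index worsens as $p$ decreases.

Several questions remain open. We have not optimized the logarithmic factors, and the constants in Section 2.3 were chosen for the proofs rather than for practical use. For scheme (2), the indices $\theta_1$ and $\theta_2$ differ when $s<n/4$ or $2qs>(q+1)n$, and we do not determine its exact index there. Theorem 2(b) concerns parameters that do not depend on the sample. Finally, Theorem 4 does not cover the hinge loss or the range $\nu>1$. That range does not occur under the hypotheses of Xiang and Zhou (2009).

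## Appendix A. Approximation Schemes

**Proof of Lemma 1** By translation and dilation, assume that $\sigma=1$ and that $Q$ is centered at 0. Convolution with the standard normal density changes a polynomial only by terms of lower degree. It is therefore a bijection on the polynomials of degree at most $k$. Thus

$$P(x)=(2\pi)^{-n/2}\int_{\mathbb R^n}\tilde P(v)K_v(x)\,dv$$

for a polynomial $\tilde P$ with $|\tilde P(v)|\le CB(1+|v|)^k$.

Let $F$ be the same integral restricted to $|v|\le L$. Since $\|K_v\|_\sigma=1$, we have $\|F\|_\sigma\le CBL^{n+k}$. On $Q$ we have $|F-P|\le CBe^{-L^2/4}$. For large $m$ these bounds are at most $\sqrt m$ and $1/m$. ∎

**Proof of Proposition 1** Let $\Pi_j$ be the $L^2$ projection onto the functions that are polynomials of degree at most $nk$ on each dyadic cube of side $2^{-j}$. By scaling, the $\Pi_j$ are uniformly bounded on $L^r(X)$ and on $L^\infty(X)$.

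We use the Whitney-type estimate (see DeVore and Popov, 1988) that the $L^r(X)$ distance from $f$ to the range of $\Pi_j$ is at most $C\sup_{|v|\le2^{-j}}\|\Delta_v^kf\|_r$. It gives $\|f-\Pi_jf\|_r\le C2^{-js}$. In particular, $e_2=f-\Pi_Jf$ has the stated bounds.

Let $d_j=\Pi_{j+1}f-\Pi_jf$. By equivalence of norms in finite dimensions, summing over the cubes of level $j$,

$$\sum_Q\|d_j\|_{L^\infty(Q)}^r\le C2^{jn}\|d_j\|_r^r\le C2^{j(n-sr)} .$$

At each level $j<J$, mark the $N$ cubes on which $\|d_j\|_{L^\infty(Q)}$ is largest, or all cubes if $2^{jn}\le N$. Let $d_j'$ equal $d_j$ on the unmarked cubes and zero elsewhere. Then

$$\|d_j'\|_\infty\le CN^{-1/r}2^{j(n/r-s)},$$

and $d_j'=0$ unless $2^{jn}>N$. If $sr\ge n$, this gives $\|d_j'\|_\infty\le CN^{-s/n}$. If $sr<n$, it gives

$$\|d_j'\|_{r^*}\le\|d_j'\|_\infty^{sr/n}\|d_j\|_r^{1-sr/n}\le CN^{-s/n}.$$

Starting from $X$, subdivide every dyadic cube that contains a marked cube. At most $J^2N$ cubes are subdivided, so the resulting partition $\mathcal T$ has at most $1+2^nJ^2N$ members. On a member of level $j$ put $P=\Pi_jf$, so that $|P|\le C$.

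No member of $\mathcal T$ contains a marked cube. Hence $e_1=\Pi_Jf-P$ satisfies $|e_1|\le\sum_{j<J}|d_j'|$, and the bound on $\|e_1\|_{r^*}$ follows. ∎

## Appendix B. Capacity of Gaussians on Cubes

**Proof of Proposition 2** Consider a cube of side at most $\sigma$ with center $x_0$, and put $v=(x-x_0)/\sigma$. The functions $v^\beta e^{-|v|^2/2}/\sqrt{\beta!}$, $\beta\in\mathbb N_0^n$, form an orthonormal basis of $\mathcal H_\sigma$ (Steinwart et al., 2006). For $x$ in the cube, the squared distance from $K_x$ to the span of those with $|\beta|<l$ is

$$e^{-|v|^2}\sum_{j\ge l}\frac{|v|^{2j}}{j!}\le\frac{(n/4)^l}{l!}\le e^{n-l}.$$

Adding these spans over the $N$ cubes, we obtain an orthogonal projection $\Pi$ of rank at most $Nl^n$ such that $\|(I-\Pi)K_x\|_\sigma^2\le e^{n-l}$ for all $x\in\Omega$.

(a) Take $l=\lceil n+2L\rceil$. Write $\mathbf K=\mathbf K'+\mathbf K''$, where $\mathbf K'$ and $\mathbf K''$ are the Gram matrices of the $\Pi K_{x_i}$ and the $(I-\Pi)K_{x_i}$. Concavity of $\log\det$ gives

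$$\log\det(I+m\mathbf K)\le\log\det(I+m\mathbf K')+m\operatorname{tr}\mathbf K''\le Nl^n\log(1+m^2)+1\le ND.$$

(b) Take $l=\lceil n+2\log(2/\eta)\rceil$. Then $|f-\Pi f|\le\eta/2$ on $\Omega$ whenever $\|f\|_\sigma\le1$. The unit ball of the range of $\Pi$ has an $\eta/2$-net in $\|\cdot\|_\sigma$ with at most $(1+4/\eta)^{Nl^n}$ elements. Since $\|\cdot\|_\infty\le\|\cdot\|_\sigma$, this is the required net. ∎
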